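\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fl}{\underline{f}}
\newcommand{\fu}{\overline{f}}

\begin{document}
\title{Order selection with confidence and optimal power\\ for finite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower confidence bound for the order of a mixture can be obtained from a sequential testing procedure (STP) that compares $g$ with $g+l_g$ components by split likelihood ratios. Nguyen, Fryer and McLachlan proved that these tests are consistent against each fixed finite mixture, for any $l_g\ge1$. We prove a finite sample bound that is uniform over all mixing distributions, including those of infinite order. For smooth, strongly identifiable families with a bounded $p$-dimensional parameter, the STP detects more than $g$ components using at most a constant multiple of the sample size that any valid procedure needs at the same true density. The constant does not depend on that density or on the error probabilities. One extra component suffices when $p=1$, and $2^pg+2$ suffice in general. Linear growth is necessary: for normal location mixtures with $p\ge2$ and large $g$, every $l_g\le g/30$ loses a polynomial factor. For normal mixtures of bounded order with unknown covariances in a restricted range, one extra component is again enough.
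\end{abstract}

\section{Introduction}

Let $f_\theta(x)=f(x;\theta)$ be a family of probability density functions (PDFs) with respect to a $\sigma$-finite measure $\nu$, indexed by a compact set $\T\subset\R^p$. Write $\G$ for the probability measures on $\T$, and $\G_g$ for those with at most $g$ atoms. With $f_G=\int f_\theta\dd G(\theta)$, put
\[
\M_g=\{f_G:G\in\G_g\},\qquad \M_\infty=\{f_G:G\in\G\}.
\]
We observe independent variables $X_1,\dots,X_n$ with common PDF $f_0\in\M_\infty$. The order $g_0$ is the least $g\le\infty$ for which $f_0\in\M_g$.

The sequential testing procedure (STP) of \citet{WRB} tests the hypotheses $f_0\in\M_g$ for $g=1,2,\dots$, each at level $\alpha$, and returns the first index $\hat g_n$ that is not rejected. \citet{NFM} proved the confidence statement
\begin{equation}\label{eq:valid}
\Pr\nolimits_{f_0}(\hat g_n\le g_0)\ge1-\alpha .
\end{equation}
They used split likelihood ratio tests of $\M_g$ against $\M_{g+l_g}$. We call $l_g\ge1$ the \emph{lookahead}. Their Theorem~4 states that, under regularity conditions and for any lookahead, the power of the $g$th test tends to one at each fixed $f_0$ with $g<g_0<\infty$.

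That theorem does not say how many observations are needed, or whether the lookahead matters. The natural measure of difficulty is
\[
D_g=D_g(f_0)=\inf_{f\in\M_g}\D(f_0,f),
\]
where $\D$ is the Kullback--Leibler divergence. Our main result, Theorem~\ref{thm:main}, shows that a balanced split gives
\begin{equation}\label{eq:intro}
\Pr\nolimits_{f_0}(\hat g_n\le g)\le\frac{8g}{\alpha}\exp(-c\,nD_g)\qquad\text{for all }f_0\in\M_\infty,
\end{equation}
with $c>0$ independent of $f_0$, $n$ and $\alpha$. The lookahead may be arbitrary if $p=1$, and should be at least $2^pg+2$ otherwise. The sample size implied by \eqref{eq:intro} is optimal up to a constant factor at every $f_0$. We impose no bound on $g_0$, no separation between atoms and no lower bound on their weights. Theorem~\ref{thm:short} shows that, for $p\ge2$, the linear growth of the lookahead cannot be reduced. The main difficulty is that both fitted models are misspecified when $g_0>g+l_g$. The test then measures only $D_g-D_{g+l_g}$, which can be much smaller than $D_g$.

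Much of the theory of order selection concerns a fixed $f_0$. This includes the consistency of penalized likelihood \citep{Leroux,GvH13,NN} and the error exponents of \citet{Chambaz}. Recently, \citet{PR} gave a more powerful calibration of the split likelihood ratios. Under a compactness condition, it attains the optimal Bahadur rate at a fixed alternative when the fitted density is consistent.

Results for alternatives that vary with $n$ are fewer. \citet{LMM} found separation rates for one against two components, and \citet{SD} found the detection rate of the split test in the contaminated normal model. The closest work is that of \citet{GN}, who extend \citet{LZ}. For normal location mixtures, they determine the minimax error rates of order estimation over classes with a given maximal order, minimal weight and minimal separation, using a spectral estimator. Their optimality refers to the hardest member of such a class. Ours holds at each mixing distribution separately, and for general component families. On the other hand, they allow unbounded means and track the dependence on the order and the dimension, which we do not.

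Several of our tools are borrowed. Comparisons between statistical distances and moments of mixing distributions appear in \citet{WY} and \citet{DWYZ}. \citet{ZV} allow one of the two distributions to be arbitrary, for normal and Poisson components. Our Lemma~\ref{lem:mom} is a version for general smooth families, and uses a compactness argument of the kind found in \citet{HK}. Logarithmic factors are avoided by local bracketing, as in \citet{GvH14}, and we use the gradient function of \citet{Lindsay}. To our knowledge, the uniform comparison of $D_g-D_{g+l_g}$ with $D_g$, and its failure for short lookaheads, are new.

Section~2 defines the tests and revisits their consistency. Section~3 states the main theorem, and Section~4 treats normal mixtures. Section~5 gives consequences for point estimation, and Section~6 concludes. Proofs are collected in the Appendix.

\section{Consistency of the split tests}

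Divide the sample into parts $I_1$ and $I_2$ of sizes $n_1,n_2\ge1$, and put $n_*=\min(n_1,n_2)$. Let $\hat f^j$ be a measurable maximum likelihood estimator over $\M_{g+l_g}$, computed from part $j$. The Split statistics are
\[
V_g^j=\frac{\prod_{i\in I_j}\hat f^{3-j}(X_i)}{\sup_{f\in\M_g}\prod_{i\in I_j}f(X_i)},\qquad j=1,2,
\]
and the Swapped statistic is $(V_g^1+V_g^2)/2$. We write $V_g$ for any of the three, and set
\[
\hat g_n=\inf\{g\ge1:V_g<1/\alpha\}.
\]
If $f_0\in\M_g$, then $\E_{f_0}V_g\le1$. Since $\hat g_n>g_0$ forces $V_{g_0}\ge1/\alpha$, Markov's inequality gives \eqref{eq:valid}.

The consistency proof of \citet{NFM} rests on the strict inequality $D_{g+1}<D_g$, which goes back to \citet{Leroux}. We first record a quantitative form, in the spirit of the greedy approximation bounds of \citet{LB}.

\begin{prop}\label{prop:cons}
For any component family, if $g_0<\infty$ and $D_g<\infty$, then
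\begin{equation}\label{eq:cosh}
D_g-D_{g+1}\ge\frac{2}{g_0}\log\cosh\frac{D_g}{2}.
\end{equation}
Suppose also that $f(x;\cdot)$ is positive and continuous, and that $\E_{f_0}\sup_\theta|\log f_\theta(X_1)|<\infty$. Then, for $g<g_0$ and any lookahead, $\Pr_{f_0}(V_g\ge1/\alpha)\to1$ as $n_*\to\infty$.
\end{prop}

The identifiability and Lipschitz conditions of \citet[Thm.~4]{NFM} are therefore not needed for consistency. However, the right side of \eqref{eq:cosh} is only of order $D_g^2/g_0$ for small $D_g$. To obtain \eqref{eq:intro}, we need a gain of order $D_g$ that does not deteriorate with $g_0$.

\section{Optimal power of order tests}

For a function $h$ on $\T$, let $\|h\|_r=\max_{|a|\le r}\sup_\T|\partial^ah|$, where $a$ is a multi-index. Define
\[
\fl(x)=\min_{\theta\in\T}f(x;\theta),\qquad \fu(x)=\max_{\theta\in\T}f(x;\theta),\qquad M_r(x)=\|f(x;\cdot)\|_r/\fl(x).
\]

\begin{thm}\label{thm:main}
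Let $\T$ be a product of $p$ nondegenerate compact intervals, and assume:
\begin{description}
\item[(B1)] $f(x;\cdot)$ is positive and infinitely differentiable, and $\int M_r^2\,\fu\dd\nu<\infty$ for every $r$;
\item[(B2)] for every $r$, a continuous linear functional $T$ on $C^r(\T)$ that satisfies $Tf(x;\cdot)=0$ for $\nu$-almost all $x$ vanishes on all polynomials.
\end{description}
Suppose that the lookaheads satisfy, for every $g$,
\begin{equation}\label{eq:look}
l_g\ge1\quad\text{if }p=1,\qquad\qquad l_g\ge2^pg+2\quad\text{if }p\ge2.
\end{equation}
For each $g$ there are constants $c_g,c_g'>0$, depending only on the component family, $g$ and $l_1,\dots,l_g$, such that the following hold for every $f_0\in\M_\infty$.
\begin{description}
\item[(a)] For all $n_1,n_2\ge1$ and $\alpha\in(0,1)$,
\[
\Pr\nolimits_{f_0}(\hat g_n\le g)\le 8g\,\alpha^{-1}\exp(-c_gn_*D_g).
\]
\item[(b)] Let $\alpha,\beta\in(0,1/4]$. Let $\check g_n$ be any statistic, possibly chosen with knowledge of $f_0$, such that $\Pr_f(\check g_n>g)\le\alpha$ for all $f\in\M_g$. If $\Pr_{f_0}(\check g_n\le g)\le\beta$, then
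\[
nD_g\ge c_g'\log\frac1{\alpha\beta}.
\]
\end{description}
\end{thm}

Take $n_*\ge n/3$. By (a), the STP certifies $g_0>g$ with probability at least $1-\beta$ once $nD_g\ge3c_g^{-1}\log\{8g/(\alpha\beta)\}$. By (b), no valid procedure can do so with substantially fewer observations. The sample size required is thus of order
\[
\frac{\log(1/\alpha)+\log(1/\beta)}{D_g(f_0)},
\]
uniformly in $f_0$, $\alpha$ and $\beta$. Splitting the data, fitting misspecified models and not knowing $f_0$ together cost only a constant factor.

Assumption (B2) extends identifiability from mixing measures to their derivatives. It holds for every location family $f(x-\theta)$ on $\R^p$ that satisfies (B1). Indeed, $\|f(x;\cdot)\|_r$ is integrable, so we may take Fourier transforms in $x$ inside $T$. The transform of $f$ is nonzero near the origin. Hence $T(e^{\mathrm{i}\xi^\top\theta})=0$ for small $\xi$, and differentiation in $\xi$ gives (B2). Assumption (B1) holds for normal location families, where $M_r(x)\le Ce^{C|x|}$, and for Student and logistic location families, where $M_r$ is bounded. Products of Poisson distributions, with means in a box $\T\subset(0,\infty)^p$, also qualify. There $M_r(x)\le Ce^{C|x|}$, and the functions $f(x;\cdot)$ span the polynomial multiples of $\exp(-\sum_i\theta_i)$, which are dense in $C^r(\T)$.

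\section{Normal mixture models}

\subsection{Known covariance}

Let $f(x;\theta)=\phi(x-\theta)$, where $\phi$ is the standard normal PDF on $\R^p$, and let $\T=[-1,1]^p$. The next result shows that \eqref{eq:look} has the right order of growth in $g$.

\begin{thm}\label{thm:short}
Let $p\ge2$. For every sufficiently large $g$ and every $l_g\le g/30$, there are $c>0$ and PDFs $f_{0,n}\in\M_{5g}$ such that
\[
nD_g(f_{0,n})\ge c\,n^{1/(4g+3)}\quad\text{for large }n,\qquad\text{but}\qquad
\limsup_{n\to\infty}\Pr\nolimits_{f_{0,n}}(\hat g_n>g)\le\alpha .
\]
This holds for all split sizes, and remains true if $\hat f^1,\hat f^2$ are arbitrary estimators with values in $\M_{g+l_g}$, based on their respective parts of the sample.
\end{thm}

Along this sequence, the short lookahead has asymptotic power at most $\alpha$. With lookaheads \eqref{eq:look} and a balanced split, the probability of failing to certify $g_0>g$ is instead at most $C\exp(-cn^{1/(4g+3)})$. In particular, no constant lookahead is optimal for all $g$ in this model. The construction uses a cluster of $g$ atoms whose low-order moments cannot be reproduced by any other nearby distribution with only a few more atoms.

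\subsection{Unknown covariances}

The simulations of \citet{NFM} use normal components with unknown covariance matrices, and $l_g\in\{1,2\}$. This family violates (B2), because its PDFs satisfy the heat equation. The same equation supplies a maximum principle, which makes a single extra component effective.

\begin{thm}\label{thm:scale}
Let $f_\theta$ be the normal PDF on $\R^d$ with parameter $\theta=(\mu,\Sigma)$ in
\[
\T=\{(\mu,\Sigma):|\mu|\le R,\ aI\preceq\Sigma\preceq bI\},\qquad R>0,\quad 0<a<b<3a/2.
\]
Fix $K<\infty$ and a compact subset $\T_0$ of the interior of $\T$. For arbitrary lookaheads $l_g\ge1$, conclusions (a) and (b) of Theorem~\ref{thm:main} hold for all mixtures $f_0$ of at most $K$ components with parameters in $\T_0$. The constants may also depend on $K$ and $\T_0$.
\end{thm}

The procedure uses neither $K$ nor $\T_0$. The condition $b<3a/2$ serves to make an envelope of the likelihood ratios square integrable.

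\section{Extensions}

\citet[Cor.~1]{NFM} obtain consistency in probability, for a fixed finite mixture, by letting the level decrease with $n$. Theorem~\ref{thm:main} gives uniform and almost sure versions.

\begin{cor}\label{cor:cons}
In the setting of Theorem~\ref{thm:main}, run the STP at level $\alpha_n$ with $n_*\ge n/3$. If $2\le g_0<\infty$, then
\[
\Pr\nolimits_{f_0}(\hat g_n\ne g_0)\le\alpha_n+8g_0\alpha_n^{-1}\exp(-c_{g_0-1}nD_{g_0-1}/3).
\]
If $\sum_n\alpha_n<\infty$ and $n^{-1}\log\alpha_n\to0$, then $\hat g_n\to g_0$ almost surely for every $f_0\in\M_\infty$, including those with $g_0=\infty$.
\end{cor}

When $\alpha_n\to0$, the order is therefore recovered along every sequence of mixtures of bounded order for which $nD_{g_0-1}/\log(1/\alpha_n)\to\infty$.

\section{Conclusions}

Under (B1) and (B2), a suitable lookahead makes the STP optimal up to a constant factor at every mixing distribution. The lookahead needed for this guarantee is one when $p=1$, and is of exact order $g$ for each fixed $p\ge2$. Consistency against fixed alternatives does not reveal this distinction.

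Our constants come from compactness arguments and are not explicit, and the upper bounds concern global likelihood maximizers. The best constant in the linear lookahead, the behaviour of short lookaheads for small $g$ when $p\ge2$, and the extension of Theorem~\ref{thm:scale} to wider ranges of covariances are not settled here.

\section*{Appendix}

Positive constants $c,C$ may change from line to line. They never depend on $f_0$, the sample sizes or $\alpha$. We write $\E_0$ for expectation under $f_0$, and $\Pol_s$ for the real polynomials of degree at most $s$, with the Euclidean norm on coefficients.

\subsection*{Proof of Proposition \ref{prop:cons}}

Write $f_0=\sum_{z=1}^{g_0}\pi_zf_{\theta_z}$, and take $f\in\M_g$ with $D=\D(f_0,f)<\infty$. For $t\in[0,1)$, put $f^{(z)}=(1-t\pi_z)f+t\pi_zf_{\theta_z}\in\M_{g+1}$. Then
\[
\prod_z\frac{f^{(z)}}{f}\ge\prod_z(1-t\pi_z)\Big(1+\frac{t\pi_zf_{\theta_z}}{f}\Big)\ge(1-t)\Big(1+\frac{tf_0}{f}\Big).
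\]
Take $\E_0\log$ of both sides. The convexity of $y\mapsto\log(1+te^y)$ gives
\[
g_0(D-D_{g+1})\ge\log\{(1-t)(1+te^D)\}.
\]
At $t=(1-e^{-D})/2$, the right side equals $2\log\cosh(D/2)$. Letting $D\downarrow D_g$ proves \eqref{eq:cosh}.

Under the further conditions, $|\log f_G|\le\sup_\theta|\log f_\theta|$. So $\D(f_0,\cdot)$ is continuous on the compact parameter set of each $\M_k$, and the uniform law of large numbers applies to the log-likelihood. In particular, $D_g$ is attained, and is positive for $g<g_0$. It also follows that $\D(f_0,\hat f^j)\to D_{g+l_g}$, and hence that $n_j^{-1}\log V_g^j\to D_g-D_{g+l_g}$, in probability. The limit is positive by \eqref{eq:cosh}. \qed

\subsection*{Auxiliary results}

Fix $g$, and put $k=g+l_g$ and $r=2kp$. For $G,G'\in\G$, let
\[
\rho(G,G')=\max_{|a|\le r}\Big|\int\theta^a\dd(G-G')\Big| .
\]
Under (B2), $f_G$ determines $G$, so we also write $\rho(f_G,f_{G'})$.

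\begin{lem}\label{lem:mom}
Let $\T$ be a box. For $G\in\G$, $G'\in\G_k$ and $h\in C^r(\T)$,
\begin{equation}\label{eq:dual}
\Big|\int h\dd(G-G')\Big|\le C\|h\|_r\,\rho(G,G').
\end{equation}
Under (B1) and (B2), there is a function $M\ge\fu/\fl$ with $\int M^2\fu\dd\nu<\infty$ such that
\begin{equation}\label{eq:C}
|f-f'|\le\rho(f,f')\,M\fl\qquad\text{and}\qquad\rho(f,f')\le C\int|f-f'|\dd\nu
\end{equation}
for all $f\in\M_\infty$ and $f'\in\M_k$.
\end{lem}

\begin{proof}
List the atoms of $G'$ as $z_1,\dots,z_k$, with repetitions if necessary. Put $q_i(\theta)=\prod_{j=1}^k(\theta_i-z_{ji})^2$. Let $H_i$ be Hermite interpolation in the $i$th variable at the $2k$ roots of $q_i$. It commutes with derivatives in the other variables. A divided difference of order $j$ is bounded by the supremum of the $j$th derivative, so Newton's formula gives
\[
|H_ih|\le C\max_{j<2k}\sup|\partial_i^jh|,\qquad |h-H_ih|\le q_i\sup|\partial_i^{2k}h|,
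\]
uniformly in the nodes. Put $H=H_1\cdots H_p$. From $I-H=\sum_i(I-H_i)H_{i+1}\cdots H_p$, we obtain $|h-Hh|\le C\|h\|_r\sum_iq_i$. Also, $Hh\in\Pol_r$ has coefficients bounded by $C\|h\|_r$. Each $q_i$ vanishes on the atoms of $G'$, so $\int q_i\dd G\le C\rho(G,G')$. This proves \eqref{eq:dual}.

Taking $h=f(x;\cdot)$ gives the first part of \eqref{eq:C}, with $M$ a multiple of $M_r$. Suppose that the second part fails. Then there are $G_j\in\G$ and $G_j'\in\G_k$ for which the functionals $T_j=(G_j-G_j')/\rho(G_j,G_j')$ satisfy $\int|T_jf(x;\cdot)|\dd\nu\to0$. By \eqref{eq:dual}, they are bounded on the separable space $C^r(\T)$, so a subsequence has a weak-$*$ limit $T$. We have $\max_{|a|\le r}|T\theta^a|=1$, while Fatou's lemma gives $Tf(x;\cdot)=0$ almost everywhere. This contradicts (B2).
\end{proof}

Whenever \eqref{eq:C} holds, $\rho$ is bounded. Moreover, Pinsker's inequality and the bound $\D(f,f')\le\chi^2(f,f')=\int(f-f')^2/f'\dd\nu$ give
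\begin{equation}\label{eq:equiv}
c\rho(f,f')^2\le\D(f,f')\le\chi^2(f,f')\le C\rho(f,f')^2 ,
\end{equation}
and the same inequalities hold with $f$ and $f'$ interchanged.

\begin{lem}\label{lem:power}
Let $\M_k\subset\mathcal F\subset\M_\infty$, with $f(x;\cdot)$ positive and continuous. Suppose that \eqref{eq:C} holds for $f\in\mathcal F$ and $f'\in\M_k$, where $M$ is as in Lemma~\ref{lem:mom} and $\rho(f,f')=\|\Phi(f)-\Phi(f')\|$ for some map $\Phi$ into a finite-dimensional normed space. For each $\kappa\in(0,1)$ there is $c>0$ such that every $f_0\in\mathcal F$ with $D_k\le(1-\kappa)D_g$ satisfies
\[
\Pr\nolimits_{f_0}(V_g<1/\alpha)\le8\alpha^{-1}\exp(-cn_*D_g).
\]
\end{lem}

\begin{proof}
We use the following inequality \citep[Thm.~6.8 and Cor.~6.9]{Massart}. Suppose that each $h$ in a countable class satisfies $\E_0|h|^j\le\frac{j!}{2}\sigma^2b^{j-2}$ for all $j\ge2$. Suppose that, for each $v>0$, the class is covered by $N(v)$ brackets whose widths satisfy the same bounds with $v$ in place of $\sigma$. Then, with probability at least $1-2e^{-y}$,
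\[
\sup_h\Big|\sum_{i=1}^n\{h(X_i)-\E_0h\}\Big|\le C\Big\{\sqrt n\int_0^\sigma\!\sqrt{\log N(v)}\dd v+(b+\sigma)\log N(\sigma)+\sigma\sqrt{ny}+by\Big\},
\]
where $C$ is an absolute constant.

Put $\ell_f=\log(f_0/f)$, and consider those $f\in\M_k$ with $\rho(f,f_0)\le R$. By continuity, a countable subclass gives the same supremum. By \eqref{eq:C}, $|\log(f/f')|\le Y_u:=\log(1+uM)$ whenever $\rho(f,f')\le u$. For $j\ge2$,
\[
Y_u^j/j!\le e^{Y_u}-1-Y_u\le u^2M^2/2 .
\]
The class has a $u$-net for $\rho$ with at most $(1+2R/u)^C$ members $f'$, and the brackets $[\ell_{f'}-Y_u,\ell_{f'}+Y_u]$ cover it. We may thus take
\[
b=2,\qquad\sigma=2R\Big(\int M^2\fu\dd\nu\Big)^{1/2},\qquad\log N(v)\le C\log(1+2\sigma/v).
\]
Since $\rho$ is bounded, we may assume that $R$ is bounded. For $y\ge1$, the supremum is then at most $C(R\sqrt{ny}+y)$ with probability at least $1-2e^{-y}$.

Put $\eta=\kappa/8$, and let $\gamma>0$ be a small constant. Assume that $\gamma n_*D_g\ge1$, since otherwise the lemma is trivial for $c\le\gamma$. For $i=0,1,\dots$ and $j=1,2$, apply the last bound to part $j$ of the sample and to the class $\{f\in\M_k:\D(f_0,f)\le2^{i+1}D_g\}$. By \eqref{eq:equiv}, we may take $R^2=C2^iD_g$. With $y=\gamma n_j2^iD_g$, the bound is at most $\eta n_j2^iD_g$ if $\gamma$ is small enough. Let $\mathbb P_j$ denote the average over part $j$. A union bound shows that, with probability at least $1-8\exp(-\gamma n_*D_g)$,
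\[
|\mathbb P_j\ell_f-\D(f_0,f)|\le\eta\max\{\D(f_0,f),D_g\}\qquad\text{for all }f\in\M_k,\ j=1,2 .
\]

On this event, $\mathbb P_j\ell_f\ge(1-\eta)D_g$ whenever $\D(f_0,f)\ge D_g$, and in particular for all $f\in\M_g$. Comparison with a PDF attaining $D_k$ gives $\mathbb P_j\ell_{\hat f^j}\le(1-\kappa+\eta)D_g<(1-\eta)D_g$. Hence $\D(f_0,\hat f^j)<D_g$, and so $\mathbb P_{3-j}\ell_{\hat f^j}\le(1-\kappa+3\eta)D_g$. It follows that
\[
\log V_g^j\ge n_j(\kappa-4\eta)D_g\ge\kappa n_*D_g/2,\qquad j=1,2.
\]
Take $c=\min(\gamma,\kappa/2)$. If $\kappa n_*D_g/2\ge\log(1/\alpha)$, then $V_g\ge1/\alpha$ on the event. Otherwise the asserted bound exceeds one.
\end{proof}

The next lemma replaces an arbitrary mixing distribution by one with $O(g)$ atoms, without moving it much further from a given element of $\G_g$.

\begin{lem}\label{lem:compress}
Let $\T$ be a box. There is a constant $C$ such that, for all $G'\in\G_g$, $G\in\G$ and continuous $\psi:\T\to\R$, some $\tilde G\in\G_{2^pg+2}$ satisfies
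\[
\int\psi\dd\tilde G=\int\psi\dd G,\qquad\rho(\tilde G,G')\le C\rho(G,G').
\]
\end{lem}

\begin{proof}
The polynomials in $\Pol_g$ that vanish on the atoms of $G'$ contain a subspace $J$ of codimension exactly $g$ in $\Pol_g$. The Grassmannian of such subspaces is compact. It therefore suffices to find a constant that works whenever $J$ is in a small neighbourhood of a given subspace $J_0$.

Use the graded lexicographic order on monomials. Let $\Lambda$ be the set of leading exponents of nonzero members of $J_0$. Exactly $g$ exponents of degree at most $g$ lie outside $\Lambda$. For $b\in\Lambda$, choose $q_b\in J_0$ with leading term $\theta^b$. Let $B$ be the set of exponents $a$ for which no $b\in\Lambda$ satisfies $b\le a$ coordinatewise. An element of $B$ of degree at least $g$ would dominate $g+1$ exponents, of degrees $0,\dots,g$, all outside $\Lambda$. This is impossible, so $|B|\le g$. Thus $B_2=\{a:\lfloor a/2\rfloor\in B\}$ has at most $2^pg$ elements, and contains $0$ unless it is empty.

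For $|a|\le r$, put $e_a=\theta^a$ if $a\in B_2$. Otherwise choose $b\in\Lambda$ with $2b\le a$, and put $e_a=\theta^{a-2b}q_b^2$. The leading term of $e_a$ is $\theta^a$, so these polynomials form a basis of $\Pol_r$. Hence, for a constant $C_0$ depending on $J_0$ and all $\tilde G\in\G$,
\begin{equation}\label{eq:basis}
\rho(\tilde G,G')\le C_0\max_{|a|\le r}\Big|\int e_a\dd(\tilde G-G')\Big| .
\end{equation}

Let $\tilde q_b$ be the orthogonal projection of $q_b$ onto $J$, and put $S=\sum_{b\in\Lambda}\tilde q_b^{\,2}\in\Pol_r$. Consider the functions $\psi$, $S$ and $\theta^a$ for $a\in B_2\setminus\{0\}$. There are at most $2^pg+1$ of them. By Carath\'eodory's theorem, some $\tilde G\in\G_{2^pg+2}$ gives each the same integral as $G$.

The terms of \eqref{eq:basis} with $a\in B_2$ are at most $\rho(G,G')$. For the others, every $\tilde q_b$ vanishes on the atoms of $G'$, so
\[
\Big|\int\theta^{a-2b}\tilde q_b^{\,2}\dd(\tilde G-G')\Big|\le C\int S\dd\tilde G=C\int S\dd(G-G')\le C\rho(G,G').
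\]
Finally, $\|e_a-\theta^{a-2b}\tilde q_b^{\,2}\|_r\to0$ as $J\to J_0$. By \eqref{eq:dual}, for $J$ near $J_0$ this difference has integral at most $\rho(\tilde G,G')/(2C_0)$ in absolute value against $\tilde G-G'$. Thus \eqref{eq:basis} gives $\rho(\tilde G,G')\le C\rho(G,G')+\rho(\tilde G,G')/2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Let $f_0=f_{G_0}$, let $f'=f_{G'}\in\M_g$ attain $D_g$, and put $\rho=\rho(G_0,G')$. For (a), it suffices to prove that
\begin{equation}\label{eq:gap}
D_g-D_k\ge c\rho^2 .
\end{equation}
Indeed, \eqref{eq:equiv} then gives $D_k\le(1-\kappa)D_g$ with $\kappa$ independent of $f_0$. We apply Lemma~\ref{lem:power} to each of the first $g$ tests, use $D_j\ge D_g$ for $j\le g$, and add the bounds.

Assume that $\rho>0$, and define the gradient function
\[
\psi(\theta)=\int f_\theta\,\frac{f_0-f'}{f'}\dd\nu .
\]
By \eqref{eq:C}, (B1) and \eqref{eq:equiv},
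\begin{equation}\label{eq:psi}
\|\psi\|_r\le C\rho,\qquad\int\psi\dd G'=0,\qquad\int\psi\dd G_0=\chi^2(f_0,f')\ge c\rho^2 .
\end{equation}
For $\tilde G\in\G_{l_g}$ and $t\in[0,1/2]$, the PDF $(1-t)f'+tf_{\tilde G}$ belongs to $\M_k$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
\begin{equation}\label{eq:step}
D_g-D_k\ge t\int\psi\dd\tilde G-t^2\,\E_0\Big(\frac{f_{\tilde G}}{f'}-1\Big)^2 .
\end{equation}

\emph{The case $p\ge2$.} Take $\tilde G$ from Lemma~\ref{lem:compress}, with $G=G_0$. The integral in \eqref{eq:step} is at least $c\rho^2$. By \eqref{eq:C}, the expectation is at most $C\rho(\tilde G,G')^2\le C\rho^2$. A small constant $t$ gives \eqref{eq:gap}.

\emph{The case $p=1$.} We show that
\begin{equation}\label{eq:max}
\max_\T\psi\ge c\rho .
\end{equation}
This suffices. For the point mass $\tilde G$ at a maximizer of $\psi$, the expectation in \eqref{eq:step} is at most $\int M^2\fu\dd\nu$, and taking $t$ to be a small multiple of $\rho$ gives \eqref{eq:gap}.

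By (B1), we may differentiate $\D(f_0,f_{G'})$ in the weights and atoms of $G'$ under the integral sign. Optimality in the weights shows that $\psi$ is constant on the atoms, and this constant is zero by \eqref{eq:psi}. Optimality in the locations shows that the derivative of $\psi$ vanishes at each atom interior to $\T$. Put
\[
q(\theta)=\prod_{z\text{ interior}}(\theta-z)^2\prod_{z\text{ an endpoint}}|\theta-z|,
\]
where $z$ runs over the distinct atoms. On $\T$, this is a nonnegative polynomial of degree at most $2g$ with bounded coefficients. We have $\psi=qw$, where $w$ is, up to sign, a divided difference of $\psi$ of order at most $2g$. Thus $w$ has Lipschitz constant at most $C\|\psi\|_{2g+1}\le C\rho$. Also,
\[
\int qw\dd G_0\ge c\rho^2,\qquad\int q\dd G_0=\int q\dd(G_0-G')\le C\rho .
\]
Hence $\max w\ge c\rho$, and $w\ge c\rho/2$ on a subinterval of $\T$ whose length is bounded below. This interval contains a point whose distance from all the atoms is bounded below. At that point $q\ge c$, which proves \eqref{eq:max} and completes (a).

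For (b), apply the data processing inequality in both directions to the event $\{\check g_n>g\}$. Its probability is at least $1-\beta$ under $f_0$, and at most $\alpha$ under $f'$. Therefore
\[
n\{\D(f_0,f')+\D(f',f_0)\}\ge(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\ge\frac14\log\frac1{\alpha\beta}.
\]
By \eqref{eq:equiv}, the left side is at most $CnD_g$. \qed

\subsection*{Proof of Theorem \ref{thm:short}}

Put
\[
m=2\lfloor\sqrt{2g}\rfloor-4,\qquad s=\lceil\sqrt{6g}\rceil,\qquad t=m-s-1,\qquad N=\binom{t+2}{2}.
\]
Then $m$ is even, and $N/g\to7-4\sqrt3>1/15$. For large $g$, we thus have
\[
5\le s\le m-2,\qquad 2t\le m-4,\qquad m\le2g,\qquad 2l_g<N\le g .
\]

\emph{Step 1: a configuration in the plane.} There is a set $Z$ of $g$ points in $\R^2$ with the following properties:
\begin{description}
\item[(Z1)] no nonzero nonnegative polynomial in $\Pol_m$ vanishes on $Z$;
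\item[(Z2)] any values and gradients on $Z$ are attained by a member of $\Pol_s$;
\item[(Z3)] no nonzero member of $\Pol_t$ vanishes at $N$ points of $Z$.
\end{description}
For (Z1), we use Chebyshev cubature nodes of the type studied by \citet{MP}. Put $h=m/2+1$. The points $(\cos(i\pi/h),\cos(j\pi/h))$ with $i+j$ even number $\lceil(h+1)^2/2\rceil\le g$. The corresponding pairs of angles form a subgroup of the torus. The only characters that are trivial on it have frequencies congruent to $(0,0)$ or $(h,h)$ modulo $2h$. Since $m<2h$, the average of $Q(\cos\omega_1,\cos\omega_2)$ over this subgroup equals its average over the torus, for every $Q\in\Pol_m$. This gives (Z1), and we add points to reach $g$ in total. Property (Z1) is open in $(\R^2)^g$, because the nonnegative polynomials of unit norm in $\Pol_m$ form a compact set.

The planar Alexander--Hirschowitz theorem \citep{AH,BO} states that, if $s\ge5$ and $\binom{s+2}2\ge3g$, then (Z2) holds for all configurations outside a proper algebraic subset. Property (Z3) also holds outside such a subset, since $N=\dim\Pol_t$. A small perturbation therefore gives all three properties.

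\emph{Step 2: rigidity of its moments.} Let $U$ be uniform on $Z$, and put
\[
W(u)=\mathrm{dist}(u,Z)^2(1+|u|^2)^{m/2-2}.
\]
For a probability measure $\Gamma$ on $\R^2$ with at most $g+l_g$ atoms, let
\[
A=\int W\dd\Gamma,\qquad\eta=\max_{|a|<m}\Big|\int u^a\dd(\Gamma-U)\Big| .
\]
We claim that, if $A+\eta$ is below a small constant, then
\begin{equation}\label{eq:rigid}
\int|u|^m\dd(\Gamma-U)\ge-C\eta .
\end{equation}

Partition the plane into Voronoi cells $\Omega_z$, $z\in Z$. On $\Omega_z$, a fixed member of $\Pol_{m-2}$ differs from its first-order Taylor polynomial at $z$ by at most $CW$. Applying this to the interpolating polynomials of (Z2) gives
\[
|\Gamma(\Omega_z)-1/g|+\Big|\int_{\Omega_z}(u-z)\dd\Gamma\Big|\le C(A+\eta).
\]
So every cell has mass at least $1/(2g)$. Call an atom \emph{single} if no other atom lies in its cell, and \emph{crowded} otherwise. There are at most $2l_g$ crowded atoms. A single atom in $\Omega_z$ lies within $C(A+\eta)$ of $z$, so the single atoms contribute at most $C(A+\eta)^2$ to $A$.

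Since $2l_g<N$, some $Q_0\in\Pol_t$ of unit norm vanishes at all crowded atoms. Let $Y$ consist of $N$ points of $Z$ at which $|Q_0|$ is smallest. By (Z3), $\max_Y|Q_0|\ge c$, and hence $|Q_0|\ge c$ on $Z\setminus Y$. Let $(L_y)_{y\in Y}$ be the Lagrange basis of $\Pol_t$, and put
\[
S(u)=(1+|u|^2)^{m/2-2-t}\sum_{y\in Y}L_y(u)^2|u-y|^2 .
\]
Then $S\in\Pol_{m-2}$, and $S$ and its gradient vanish on $Y$. As $(L_y)$ is a basis, $\sum_yL_y^2\ge c(1+|u|^2)^t$, so $S\ge cW$. All constants are uniform because there are finitely many possible sets $Y$.

By (Z2), there is $Q_1\in\Pol_s$, with bounded coefficients, whose values and gradients are zero on $Y$ and agree with those of $S/Q_0$ on $Z\setminus Y$. The polynomial $Q=S-Q_0Q_1\in\Pol_{m-1}$ has bounded coefficients, and vanishes with its gradient on $Z$. Hence $\int Q\dd\Gamma\le C\eta$. At crowded atoms $Q=S\ge cW$, while at single atoms $|Q|\le C(A+\eta)^2$. It follows that $A\le C\eta+C(A+\eta)^2$. Since $A+\eta$ is small, $A\le C\eta$.

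Now let $Q_2\in\Pol_s$ match the values and gradients of $|u|^m$ on $Z$. The difference $|u|^m-Q_2$ is positive outside a bounded set, and is $O(W)$ on that set. Thus $|u|^m-Q_2\ge-CW$ everywhere. The left side of \eqref{eq:rigid} is therefore at least $-CA-C\eta$, which proves the claim.

\emph{Step 3: the alternatives.} Write $|u|^m=\sum_{|a|=m}F_au^a$. By (Z1), the moment vector of $U$ is interior to the convex hull of $\{(u^a)_{1\le|a|\le m}:u\in\R^2\}$, since a supporting hyperplane would give a nonzero nonnegative polynomial vanishing on $Z$. By Carath\'eodory's theorem, there are $\gamma>0$ and a probability measure $U'$ with at most $\binom{m+2}2\le4g$ atoms such that
\[
\int u^a\dd(U'-U)=\begin{cases}0,&|a|<m,\\-\gamma\,a!\,F_a,&|a|=m.\end{cases}
\]
For small $\delta>0$, let $G_+$ and $G_-$ be the images of $U$ and $U'$ under $u\mapsto(\delta u,0)\in\R^p$. Put
\[
\tau=\delta^{2g+1},\qquad\epsilon=\tau\delta^{-m}\le\delta,\qquad G_0=(1-\epsilon)G_++\epsilon G_- .
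\]
Write $f_0=f_{G_0}\in\M_{5g}$, $f_+=f_{G_+}\in\M_g$ and $F(\theta)=(\theta_1^2+\theta_2^2)^{m/2}$. Constants below do not depend on $\delta$.

Let $G\in\G_k$ and $\rho=\rho(G,G_+)$, and let $\Gamma$ be the law of $(\theta_1,\theta_2)/\delta$ under $G$. Then $\eta\le\delta^{1-m}\rho$. Since $W(u)\le C\prod_{z\in Z}|u-z|^2$, we also have $A\le C\delta^{-2g}\rho$. So \eqref{eq:rigid} gives a constant $c_0>0$ such that
\begin{equation}\label{eq:scaled}
\int F\dd(G-G_+)\ge-C\delta\rho\qquad\text{if }\rho\le c_0\delta^{2g}.
\end{equation}

By construction, $\rho(G_0,G_+)\le C\tau$ and $\int F\dd(G_0-G_+)=-\gamma\tau\sum_aa!F_a^2$. Suppose that $G\in\G_g$ and $\rho(G,G_0)\le\tau$. For small $\delta$, \eqref{eq:scaled} applies and gives $\int F\dd(G-G_0)\ge c\tau$. Hence $\rho(G,G_0)\ge c\tau$ for all $G\in\G_g$. By \eqref{eq:equiv},
\begin{equation}\label{eq:Dg}
D_g(f_0)\ge c\tau^2 .
\end{equation}

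\emph{Step 4: the power.} Let $H_F=\sum_aF_a\mathrm{He}_a$, where $\mathrm{He}_a$ are the Hermite polynomials in $(x_1,x_2)$. Then $\int H_F(x)\phi(x-\theta)\dd x=F(\theta)$. Taylor expansion of $\phi(x-\theta)/\phi(x)$ in $\theta$ gives
\[
\frac{f_0-f_+}{\phi}=-\gamma\tau H_F+O(\tau\delta e^{C|x|}),\qquad\frac{\phi}{f_+}=1+O(\delta e^{C|x|}).
\]
Let $f=f_G\in\M_k$ and $\rho=\rho(G,G_+)$. By \eqref{eq:dual}, $|f-f_+|\le C\rho e^{C|x|}\phi$. Consequently,
\[
\E_0\Big(\frac f{f_+}-1\Big)=\int(f-f_+)\frac{f_0-f_+}{f_+}\dd x=-\gamma\tau\int F\dd(G-G_+)+O(\tau\delta\rho).
\]
If $\rho\le c_0\delta^{2g}$, this is at most $C\tau\delta\rho$, by \eqref{eq:scaled}. Otherwise it is at most $C\tau\rho\le C\delta\rho^2$.

Fix $\lambda\in(0,1)$. There is $c_\lambda>0$ such that $y^\lambda\le1+\lambda(y-1)-c_\lambda(\sqrt y-1)^2$ for all $y\ge0$. This follows from strict concavity and a comparison at $y=0$, $y\to1$ and $y\to\infty$. Since $f_0\ge f_+/2$, \eqref{eq:C} gives $\E_0(\sqrt{f/f_+}-1)^2\ge c\rho^2$. Thus, for small $\delta$ and all $f\in\M_k$,
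\[
\E_0(f/f_+)^\lambda\le1+C\tau\delta\rho+C\delta\rho^2-cc_\lambda\rho^2\le1+C_\lambda\tau^2\delta^2 .
\]
As $f_+\in\M_g$, we have $V_g^j\le\prod_{i\in I_j}\hat f^{3-j}(X_i)/f_+(X_i)$. Conditioning on the other part of the sample gives $\E_0(V_g^j)^\lambda\le\exp(C_\lambda n\tau^2\delta^2)$. By subadditivity of $y^\lambda$ and Markov's inequality, each of the three statistics satisfies
\[
\Pr\nolimits_{f_0}(\hat g_n>g)\le\Pr\nolimits_{f_0}(V_g\ge1/\alpha)\le2^{1-\lambda}\alpha^\lambda\exp(C_\lambda n\tau^2\delta^2).
\]
Choose $\delta=n^{-1/(4g+3)}$. Then $n\tau^2=n^{1/(4g+3)}$ and $n\tau^2\delta^2\to0$. The first assertion follows from \eqref{eq:Dg}. The second follows by letting $n\to\infty$ and then $\lambda\uparrow1$. \qed

\subsection*{Proof of Theorem \ref{thm:scale}}

Put $k=g+l_g$ and $\mathcal F=\M_{\max(K,k)}$. We first construct a distance $\rho$ for which \eqref{eq:C} holds on $\mathcal F$.

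A difference $f-f'$ of members of $\mathcal F$ can be written as $F(x;w)=\sum_jc_j\exp q_j(x)$, with $2\max(K,k)$ quadratic polynomials $q_j$. The vector $w$ of all coefficients lies in a fixed compact set $\mathcal W$, and $F$ is entire in $(x,w)$. We use the following consequence of Cartan's division theorem with bounds \citep[Sec.~II.D]{GR}. Given entire functions $\varphi_1,\dots,\varphi_s$ and a bounded neighbourhood $O$ of $w_0$, there are a smaller neighbourhood $O'$ and a constant $C$ such that
\[
|\varphi(w)|\le C\sup_O|\varphi|\,\max_i|\varphi_i(w)|,\qquad w\in O',
\]
for every entire $\varphi$ whose germ at $w_0$ is in the ideal generated by the $\varphi_i$.

The ring of germs at $w_0$ is Noetherian. So the ideal generated by all $F(x;\cdot)$, $x\in\mathbb C^d$, is generated by finitely many of them. Fix $\varepsilon>0$, let $\mathcal W_\varepsilon$ be the complex $\varepsilon$-neighbourhood of $\mathcal W$, and cover $\mathcal W$ by finitely many sets $O'$ with $O\subset\mathcal W_\varepsilon$. We obtain finitely many points $x_i\in\mathbb C^d$ such that, with $\rho(f,f')=\max_i|f(x_i)-f'(x_i)|$,
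\begin{equation}\label{eq:cartan}
|f(x)-f'(x)|\le C\rho(f,f')\sup_{w\in\mathcal W_\varepsilon}|F(x;w)|,\qquad x\in\mathbb C^d .
\end{equation}

For real $x$, the supremum is at most $C\fu(x)\exp(C_1\varepsilon|x|^2)$, where $C_1$ depends only on $d$. This gives the first part of \eqref{eq:C}, with $M=C(\fu/\fl)\exp(C_1\varepsilon|x|^2)$. Moreover,
\[
\log(M^2\fu)\le\Big(\frac1a-\frac3{2b}+2C_1\varepsilon\Big)|x|^2+C(1+|x|),
\]
so $\int M^2\fu\dd x<\infty$ for small $\varepsilon$. By \eqref{eq:cartan} and Montel's theorem, every sequence of functions $(f-f')/\rho(f,f')$ has a subsequence converging locally uniformly to an entire function $v$ with $\max_i|v(x_i)|=1$. Such a function cannot vanish identically on $\R^d$. Fatou's lemma now gives the second part of \eqref{eq:C}.

Lemma~\ref{lem:power}, inequalities \eqref{eq:equiv} and \eqref{eq:step}, and the proof of Theorem~\ref{thm:main}(b) therefore apply. It remains to prove \eqref{eq:max}, which yields (a) as in the case $p=1$.

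Suppose that \eqref{eq:max} fails along a sequence of admissible $f_{0,j}$, with corresponding $f_j'\in\M_g$, $\psi_j$ and $\rho_j>0$. After passing to a subsequence, $(f_{0,j}-f_j')/(\rho_jf_j')$ converges pointwise to a continuous function $u\not\equiv0$, and is dominated by $M$. Then $\psi_j/\rho_j$ converges uniformly on $\T$ to $\Psi(\theta)=\int uf_\theta\dd x$, and $\Psi\le0$ on $\T$. The integral of $\psi_j$ against the mixing distribution of $f_{0,j}$ is nonnegative, so $\max_{\T_0}\psi_j\ge0$. Hence $\Psi$ attains its maximum, zero, at an interior point $(\mu_*,\Sigma_*)$ of $\T$.

Near $(\mu_*,0)$, the function $(\mu,t)\mapsto\Psi(\mu,\Sigma_*+tI)$ is a smooth solution of $\partial_t\Psi=\frac12\Delta_\mu\Psi$. By the strong maximum principle, a solution that attains an interior maximum in a cylinder is constant up to that time \citep[Sec.~2.3.3]{Evans}. Thus $\Psi(\mu,\Sigma_*)=0$ for $\mu$ near $\mu_*$. This says that the two-sided Laplace transform of $uf_{(\mu_*,\Sigma_*)}$ vanishes near the origin. It follows that $u\equiv0$, a contradiction. \qed

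\subsection*{Proof of Corollary \ref{cor:cons}}

The inequality follows from \eqref{eq:valid} and Theorem~\ref{thm:main}(a) with $g=g_0-1$. For each finite $g<g_0$, the infimum $D_g$ is attained and is therefore positive. Since $\log\alpha_n=o(n)$, Theorem~\ref{thm:main}(a) gives $\sum_n\Pr_{f_0}(\hat g_n\le g)<\infty$. Also, $\sum_n\Pr_{f_0}(\hat g_n>g_0)\le\sum_n\alpha_n<\infty$. The Borel--Cantelli lemma completes the proof. \qed

\end{document}
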